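# The Best Convergence Factor of a Generalised Hadjidimos Preconditioner of Given Norm for the Tridiagonal Model Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalised Hadjidimos preconditioner differs from the identity in one column. For the matrix $\operatorname{tridiag}(-\frac12,1,-\frac12)$ of order $n$, we minimise the preconditioned Jacobi and Gauss-Seidel spectral radii over columns of Euclidean norm at most $K$, with the second entry kept in its usual range. If $K=o(n^{3/2})$, nothing is gained asymptotically. If $K\ge C_0n^{3/2}$ for a suitable constant $C_0$ and $\log K=o(n)$, the minima are $1-(1+o(1))\log K/(\kappa n)$ and $1-(4+o(1))\log K/(\kappa n)$. Here $\kappa=\ell^{-2}-1$ and $\ell=0.6627\ldots$ is the Laplace limit. Both minima are eventually below the spectral radius of optimal SOR. In the same range, the least number of linear Jacobi sweeps that halves every error is of order $n^{3/2}/\sqrt{\log K}$ in exact arithmetic, and attaining it forces large transient growth. For the linear complementarity problem, the spectral radii are local convergence factors at a positive solution.

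**AMS subject classifications:** 65F10, 65F08, 90C33, 30C10

**Key words:** Generalised Hadjidimos preconditioner, linear complementarity problem, optimal parameters, associated Legendre function, Laplace limit.

## 1. Introduction

Let $A=(a_{ij})$ be a nonsingular $M$-matrix with unit diagonal. To accelerate the Jacobi and Gauss-Seidel methods for $Az=f$, Milaszewicz [9] eliminated the subdiagonal entries of the first column. Hadjidimos, Noutsos and Tzoumas [5] attached a weight to each elimination. Liu and Li [6] then added a shift to each entry, obtaining the **generalised Hadjidimos preconditioner**

$$P=I+se_1^\top,\qquad s_1=0,\qquad s_i=-\gamma_ia_{i1}-\beta_i\quad(i\ge2).\tag{1.1}$$

They applied it to the linear complementarity problem

$$z\ge0,\qquad Az-f\ge0,\qquad z^\top(Az-f)=0.\tag{1.2}$$

If $f_1>0$, the first residual must vanish, so replacing $(A,f)$ by $(PA,Pf)$ preserves the solution for every $s$. The comparison theorems of [6] concern the spectral radii of the linear iteration matrices, under the condition

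$$0\le s_i\le|a_{i1}|.\tag{1.3}$$

Comparison theorems for wider families of preconditioners, also under sign conditions, are given in [2,8,13].

The shifts $\beta_i$ can place entries where the first column of $A$ has none, but (1.3) excludes this. Moreover, the last experiment in [6] is faster with shifts outside that range. This raises a question that we have not seen asked: *how small can the spectral radius be made by a column $s$ of given norm?*

We answer it for the model matrix

$$A=\operatorname{tridiag}(-\tfrac12,1,-\tfrac12)\in R^{n\times n}.\tag{1.4}$$

Here (1.3) reads $0\le s_2\le\frac12$ and $s_3=\dots=s_n=0$. We keep the condition on $s_2$ and release the others. For columns of norm $o(n^{3/2})$, the best Gauss-Seidel radius remains $1-(1+o(1))\pi^2/n^2$. Once the norm may reach a suitable multiple of $n^{3/2}$, it drops to

$$1-\Big(\frac6\kappa+o(1)\Big)\frac{\log n}{n},\qquad\kappa=1.2767\ldots$$

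Optimal SOR has radius $1-(2\pi+o(1))/n$ [14]. We obtain the sharp constant for all larger subexponential norms as well.

Prescribing eigenvalues through a rank-one term is classical pole assignment, whose conditioning is analysed in [7]. Boundary observers for the heat equation [12] are a continuous analogue of (1.1). The use of orthogonal polynomials with high-order endpoint zeros, and of potentials to bound them, comes from the theory of incomplete polynomials [10,11]. Our contribution is the sharp relation between the norm of the column and the resulting convergence.

Section 2 constructs the preconditioner and Section 3 analyses it. Section 4 proves its asymptotic optimality and gives a bound for all symmetric $M$-matrices. Section 5 treats iteration counts, and Section 6 concludes.

## 2. Preliminaries and the New Preconditioner

Except in Theorem 4.3, $A$ is the matrix (1.4). Norms are Euclidean, limits are taken as $n\to\infty$, and $C,c$ denote positive absolute constants. We write $dm$ for normalised arc length on the unit circle. Let $\chi=1.1996\ldots$ be the positive root of $\chi\tanh\chi=1$, and put

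$$\tau=\tanh\chi,\qquad\ell=\frac{\chi}{\cosh\chi}=\frac1{\sinh\chi},\qquad\kappa=\ell^{-2}-1=\frac{2\tau^2-1}{1-\tau^2}.$$

A real column $s$ is *admissible* if $s_1=0$ and $0\le s_2\le\frac12$. Split $PA=\tilde D-\tilde L-\tilde U$ into its diagonal, strictly lower and strictly upper parts. The only diagonal entry that can differ from $1$ is $d=1-s_2/2\in[\frac34,1]$. The Jacobi and Gauss-Seidel matrices, called $B''$ and $H''$ in [6], are

$$B_s=\tilde D^{-1}(\tilde L+\tilde U),\qquad H_s=(\tilde D-\tilde L)^{-1}\tilde U.$$

If the solution of (1.2) is positive, these matrices propagate the errors of the projected methods near it.

Let $U_k$ be the Chebyshev polynomial of the second kind, and define $E_k$ by $E_k(x^2)=x^kU_k(x)$. Both have degree $k$ and leading coefficient $2^k$. Put

$$\psi_B(\zeta)=\frac{\zeta+\zeta^{-1}}2,\qquad\psi_H(\zeta)=\frac{\zeta^2}{2\zeta-1}.$$

If $\zeta_\pm$ are the solutions of $\psi_B(\zeta)=x$, the three-term recurrence shows that $U_k(x)$ equals

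$$\sum_{j=0}^k\zeta_+^j\zeta_-^{k-j}=\frac{\zeta_+^{k+1}-\zeta_-^{k+1}}{\zeta_+-\zeta_-}.\tag{2.1}$$

The same expression gives $E_k(\lambda)$ when $\zeta_\pm$ solve $\psi_H(\zeta)=\lambda$.

We shall use the Poisson-Jensen formula. If $F\not\equiv0$ is analytic in $1\le|\zeta|\le\infty$, with zeros $w_j$ in $|\zeta|>1$, then for $|w|>1$

$$\log|F(w)|=\int\frac{|w|^2-1}{|w-\zeta|^2}\log|F|\,dm-\sum_jg(w,w_j),\qquad g(w,\zeta)=\log\left|\frac{w\bar\zeta-1}{w-\zeta}\right|.\tag{2.2}$$

At $w=\infty$ the kernel is $1$ and $g(\infty,\zeta)=\log|\zeta|$.

**Lemma 2.1.** *The eigenvalues of $B_s$ and $H_s$ are respectively the zeros of*

$$\begin{aligned}p_B(x)&=U_n(x)+2s_2(1-x^2)U_{n-2}(x)+2(1-x)\sum_{i\ge3}s_iU_{n-i}(x),\\ p_H(\lambda)&=E_n(\lambda)+2\lambda(1-\lambda)\sum_{i\ge2}s_iE_{n-i}(\lambda).\end{aligned}$$

*Both polynomials have leading coefficient $2^nd$ and take the value $n+1$ at $1$.*

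*Proof.* In the pencils $x\tilde D-\tilde L-\tilde U$ and $\lambda(\tilde D-\tilde L)-\tilde U$, subtract $s_i$ times row $1$ from row $i$.

The first pencil becomes the unpreconditioned one with $(1-x)s_i$ added at $(i,1)$ and $(1-x)s_2/2$ added at $(2,2)$. The corresponding cofactors are $2^{1-n}U_{n-i}$ and $2^{2-n}xU_{n-2}$. There are no mixed terms, because row $1$ vanishes outside the first two columns.

The second pencil becomes the unpreconditioned one with $(1-\lambda)s_i/2$ added at $(i,2)$, where the cofactor is $2^{2-n}\lambda E_{n-i}$. Multiplying both determinants by $2^n$ gives the result. □

**Lemma 2.2.** *Let $p$ be a real polynomial of degree $n$ with leading coefficient $2^n$, such that $p(-x)=(-1)^np(x)$ and $p(1)=n+1$. There are columns $s^B$ and $s^H$, with first two entries zero, for which $p_B=p$ and $p_H(x^2)=x^np(x)$ respectively. They satisfy*

$$\|s^B\|^2=\frac1{2\pi}\int_{-1}^1\Big(\frac{p-U_n}{1-x}\Big)^2\sqrt{1-x^2}\,dx,\qquad\|s^H\|^2\le9\int\frac{|(p_H-E_n)(\psi_H(\zeta))|^2}{|\zeta-1|^2}\,dm.\tag{2.3}$$

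*Proof.* The quotients $(p-U_n)/(2(1-x))$ and $q=(p_H-E_n)/(2\lambda(1-\lambda))$ are polynomials of degree at most $n-3$. Their expansions in the $U_k$ and the $E_k$ give the columns. Orthogonality of the $U_k$ gives the first formula.

For the second, put $S(\zeta)=\sum_{i\ge3}s_i\zeta^{n-i+1}$ and $\zeta'=\zeta/(2\zeta-1)$. By (2.1),

$$(\zeta-\zeta')\,q(\psi_H(\zeta))=S(\zeta)-S(\zeta').$$

On $|\zeta|=1$, the Laurent series of $S(\zeta')$ has no positive powers of $\zeta$. Hence $\|s^H\|$ is at most the $L^2(m)$ norm of the left side. That side has modulus $|p_H-E_n|/(|\psi_H(\zeta)||\zeta-1|)$, and $|\psi_H(\zeta)|\ge\frac13$. □

**Lemma 2.3.** [15, Chapter XV] *Let $\mathsf P_N$ be the Legendre polynomial, let $M\le N$ be even, and put $\mathsf P_N^M(t)=(t^2-1)^{M/2}(d/dt)^M\mathsf P_N(t)$. Then*

$$\int_{-1}^1(\mathsf P_N^M)^2\,dt=\frac{2\,(N+M)!}{(2N+1)(N-M)!}.$$

*For $t>1$, the coefficient of $\zeta^M$ in $\big(t+\sqrt{t^2-1}\,\psi_B(\zeta)\big)^N$ is $N!\,\mathsf P_N^M(t)/(N+M)!$.*

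**Algorithm 2.1.** Legendre preconditioner

1) Put $N=n-2$ and choose an even $M$ with $0<M\le N$.

2) For $0<r<1$, let $Q(x)$ be the multiple of $\mathsf P_N^M(x/r)$ with leading coefficient $2^N$, and put $p(x)=4(x^2-r^2)Q(x)$.

3) Choose $r$ so that $p(1)=n+1$, and take $s^B$ or $s^H$ from Lemma 2.2.

The zeros of $p$ are $rt_j$, where the $t_j\in[-1,1]$ are independent of $r$, are symmetric about $0$, and include $\pm1$. Thus $p(1)$ decreases strictly from $2^n$ to $0$ as $r$ goes from $0$ to $1$. Step 3 therefore determines $r$ uniquely, and

$$\rho(B_{s^B})=r,\qquad\rho(H_{s^H})=r^2.\tag{2.4}$$

**Example 2.1.** For $n=4$ and $M=2$ we have $p=16(x^2-r^2)^2$, $r^2=1-\sqrt5/4$ and $s^H=(0,0,5-2\sqrt5,0)^\top$. The Gauss-Seidel radius falls from $0.654\ldots$ to $0.440\ldots$.

## 3. Convergence Analysis

Throughout this section, $M^2/n\to\infty$ and $M/n\to0$. Put

$$\delta=M/N,\qquad\varepsilon=\sqrt{1-r^2},\qquad b=r\sqrt{1-\delta^2},$$

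$$\Lambda=N\log r+\frac N2\big[(1+\delta)\log(1+\delta)+(1-\delta)\log(1-\delta)\big].$$

Let $d\omega=\frac2\pi(1-x^2)^{-1/2}dx$ on $[0,1]$.

**Lemma 3.1.** *We have $\varepsilon\sim\ell\delta$ and $\Lambda\sim\kappa n(1-r)\sim(1-\ell^2)M^2/(2n)$. Moreover,*

$$\int_{-r}^rQ^2\,dx\le Ce^{2\Lambda},\qquad\int_b^1\log|Q|\,d\omega\le-(1-o(1))\Lambda.\tag{3.1}$$

*Proof.* By Lemma 2.3, $p(1)=4^{N+1}\varepsilon^2\binom{2N}{N+M}^{-1}c_M$, where

$$c_M=\sum_j\frac{N!\,(\varepsilon/2)^{M+2j}}{j!\,(j+M)!\,(N-M-2j)!}$$

is the coefficient of $\zeta^M$ in $(1+\varepsilon\psi_B(\zeta))^N$. Try $\varepsilon=\ell'\delta$ with $\ell'>0$ fixed. The factor in front of $c_M$ is then $e^{o(M)}$, and so is $n+1$.

Evaluation at $\zeta=e^\chi$ gives

$$c_M\le e^{-M\chi}(1+\varepsilon\cosh\chi)^N\le e^{M\chi(\ell'/\ell-1)}.$$

For a lower bound, keep the term with $j=\lfloor M\ell e^{-\chi}/2\rfloor$. Then $j+M\sim M\ell e^\chi/2$ and $M+2j\sim M\chi$, so Stirling's formula gives

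$$c_M\ge e^{M\chi\log(\ell'/\ell)+o(M)}.$$

Hence eventually $p(1)<n+1$ if $\ell'<\ell$, and $p(1)>n+1$ if $\ell'>\ell$. This proves $\varepsilon\sim\ell\delta$. The asymptotics of $\Lambda$ follow from $\Lambda\sim N(\delta^2-\varepsilon^2)/2$.

Lemma 2.3 and Stirling's formula also give

$$\int_{-r}^rQ^2dx=\frac{2r^{2N+1}16^N}{(2N+1)\binom{2N}N\binom{2N}{N+M}}\le Ce^{2\Lambda}.$$

Expanding $Q$ in Legendre polynomials, we deduce that $|Q|\le Cne^\Lambda$ on $[-r,r]$.

Off $[-b,b]$, define $W(x)$ by $x=b\psi_B(W)$ and $|W|>1$. Put $W_0=W(r)=\sqrt{(1+\delta)/(1-\delta)}$ and

$$V(x)=N\log|W|+\frac M2\log\left|\frac{W^2-W_0^2}{W_0^2W^2-1}\right|.$$

This even function vanishes on $[-b,b]$. Since $Q$ has zeros of order $M/2$ at $\pm r$, the maximum principle gives $\log|Q|\le V+\Lambda+\log(Cn)$.

The function $V(\psi_B(\zeta))-N\log|\zeta|$ is harmonic for $1<|\zeta|\le\infty$ and has only logarithmic singularities on the circle. Its mean therefore equals its value at infinity, so

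$$\int_b^1V\,d\omega=-N\log b-M\log W_0=-\Lambda.$$

Finally, $\omega([b,1])=O(\delta)$ and $\delta(\Lambda+\log n)=o(\Lambda)$. This proves the second inequality in (3.1). □

**Theorem 3.1.** *There is an absolute constant $C_1\ge1$ such that, if $M^2/n\to\infty$ and $M/n\to0$, the columns of Algorithm 2.1 satisfy*

$$\|s^B\|\le C_1n^{3/2}+e^{(1+o(1))\Lambda},\qquad\|s^H\|\le C_1n^{3/2}+e^{(1+o(1))\Lambda/2}.$$

*Proof.* Note that $n(1-r)\to\infty$.

*The Jacobi column.* On $[1-n^{-2},1]$ we have $0\le p'\le p'(1)\le n(n+1)/(1-r)\le Cn^3$ and $|U_n'|\le Cn^3$. This interval contributes at most $Cn^3$ to the first integral in (2.3).

Elsewhere we use $|U_n|\le n+1$, together with

$$|p|\le n+1\quad(r\le|x|\le1),\qquad\frac{|p|}{1-x}\le8|Q|\quad(|x|\le r).$$

By (3.1), $\|s^B\|^2\le Cn^3+Ce^{2\Lambda}$.

*The Gauss-Seidel column.* Put $\lambda=\psi_H(\zeta)$ and $\eta=\zeta/(\zeta-1)$, so that $1/(1-\lambda)=1-\eta^2$. The circle $\zeta=e^{i\vartheta}$, $|\vartheta|\le\pi$, becomes the line $\eta=\frac12+iy$. Let $\Gamma$ be the arc on which $y^2\le1/(2\varepsilon^2)$.

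Off $\Gamma$ we have $\operatorname{Re}\frac1{1-\lambda}\ge1/(2\varepsilon^2)$, so $\lambda$ lies in the disc $|\lambda-r^2|\le\varepsilon^2$. The zeros $\lambda_j$ of $p_H$ lie in $[0,r^2]$, and hence $|\lambda-\lambda_j|\le1-\lambda_j$ on this disc. It follows that $|p_H|\le n+1$ and $|p_H'|\le Cn^3$ there. Thus

$$|p_H(\lambda)-n-1|\le C\min(n,n^3\vartheta^2)\le C\min(n,n^2|\vartheta|)\quad\text{off }\Gamma.$$

By (2.1), the last bound holds for $|E_n(\lambda)-n-1|$ on the whole circle. It also holds for $n+1$ on $\Gamma$, where $|\vartheta|\ge1/n$. Therefore (2.3) gives

$$\|s^H\|^2\le Cn^3+C\int_\Gamma\frac{|p_H(\lambda)|^2}{|\zeta-1|^2}\,dm.\tag{3.2}$$

With $x^2=\lambda$, define $G(\eta)=\zeta^{-N}x^NQ(x)/(\eta+1)$. For each pair $\pm x_j$ of zeros of $Q$,

$$\frac{\lambda(\lambda-x_j^2)}{\zeta^2}=\frac{(1-x_j^2)\eta^2+x_j^2}{(\eta+1)^2},$$

and a zero at the origin contributes $\lambda/\zeta=\eta/(\eta+1)$. So $G$ is rational and bounded in $\operatorname{Re}\eta\ge0$. For $t\ge0$,

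$$|G(\pm it)|=\sqrt{1-x^2}\,|Q(x)|,\qquad x=\frac t{\sqrt{1+t^2}},\qquad d\omega=\frac{2\,dt}{\pi(1+t^2)}.$$

On $\Gamma$ we have $|1-\lambda|\ge c\varepsilon^2$, so $|\lambda-r^2|\le C|\zeta-1|^2$. Since $p_H=4\lambda(\lambda-r^2)x^NQ(x)$ and $|\eta+1|\le3/|\zeta-1|$, the integrand in (3.2) is at most $C|G|^2$.

By subharmonicity,

$$\log|G(\tfrac12+iy)|\le\int_0^\infty\log|G(it)|\,k_y(t)\,dt,\qquad k_y(t)=\frac1{2\pi}\sum_\pm\frac1{\frac14+(t\pm y)^2}.$$

With $X=\frac14+t^2+y^2$ we have $\pi k_y=(X-4t^2y^2/X)^{-1}$. Hence $k_y\,dt\ge\frac12d\omega$ wherever $X\le4t^2$. For large $n$ this condition holds on $\Gamma$ whenever $x\ge b$, because $1-b^2\sim(1+\ell^{-2})\varepsilon^2$ and $1+\ell^{-2}<6$.

Apply Jensen's inequality to the positive part of $\log|G(it)|$ and the second estimate in (3.1) to its negative part. On $\Gamma$ this gives

$$|G(\tfrac12+iy)|^2\le e^{-(1-o(1))\Lambda}\int_0^\infty\big(1+|G(it)|^2\big)k_y(t)\,dt.$$

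The measure $m$ is the Poisson measure of the line $\operatorname{Re}\eta=\frac12$ seen from $\eta=1$. By the semigroup property, the $m$-average of $k_y\,dt$ is therefore $d\omega$. Since $0\le Q\le(n+1)/(4\varepsilon^2)$ on $[r,1]$, we obtain

$$\int_\Gamma|G|^2dm\le e^{-(1-o(1))\Lambda}\big(Ce^{2\Lambda}+Cn^2/\varepsilon\big)\le e^{(1+o(1))\Lambda}+Cn^3.$$

Substitution in (3.2) completes the proof. □

## 4. Comparison Theorems

We now compare Algorithm 2.1 with every other admissible choice. For $K=K(n)$, let $\rho_B(K)$ and $\rho_H(K)$ be the minima of $\rho(B_s)$ and $\rho(H_s)$ over admissible columns with $\|s\|\le K$.

**Theorem 4.1.** *For the matrix (1.4), if $K=o(n^{3/2})$, then $1-\rho_B(K)\sim\pi^2/(2n^2)$ and $1-\rho_H(K)\sim\pi^2/n^2$.*

*Proof.* The column $s=0$ attains these asymptotics. For any admissible $s$ with $\|s\|\le K$, put $x=\cos(t/n)$ with $t$ bounded. By Lemma 2.1 and the Cauchy-Schwarz inequality, $p_B(x)-U_n(x)$ and $p_H(x^2)-E_n(x^2)$ are $O(n^{-1/2}K)=o(n)$. Hence $p_B(x)/n$ and $p_H(x^2)/n$ tend to $\sin t/t$, and each has a zero with $t\to\pi$. □

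**Lemma 4.1.** *If $u=u_1+iu_2$, $u_1\ge0$ and $\operatorname{Re}u^2\le\tau^2$, then*

$$\frac1{u_1}\operatorname{artanh}\frac{2u_1}{1+|u|^2}\le\frac2{\tau^2},$$

*where the left side is defined by continuity at $u_1=0$.*

*Proof.* For $u_1\le\tau$, the left side is at most $2\operatorname{artanh}(u_1)/u_1\le2\chi/\tau=2/\tau^2$. For $u_1\ge\tau$, the argument of artanh is at most $2u_1/(1-\tau^2+2u_1^2)$. This function decreases for $u_1\ge\tau$ because $\tau^2>\frac13$, so the bound at $u_1=\tau$ applies. □

**Theorem 4.2.** *Let $C_0=2C_1$. For the matrix (1.4), if $K\ge C_0n^{3/2}$ and $\log K=o(n)$, then*

$$1-\rho_B(K)\sim\frac{\log K}{\kappa n},\qquad1-\rho_H(K)\sim\frac{4\log K}{\kappa n}.$$

*Proof.* Fix $0<\theta<1$. Choose $M$ so that $\Lambda\sim\theta\log K$ for Jacobi, and $\Lambda\sim2\theta\log K$ for Gauss-Seidel. By Theorem 3.1, the resulting column eventually has norm at most $K$. Lemma 3.1 and (2.4), with $\theta\to1$, show that the stated values are attained asymptotically.

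For the converse, suppose that along a subsequence an admissible column of norm at most $K$ gives spectral radius at most $1-h$, where $h=a\log K/n$ and $a>0$ is fixed. Set

$$\begin{array}{llll}\text{Jacobi:}&p=p_B,\ \psi=\psi_B,&\sigma=\frac12,&\Psi(\zeta)=(1-t)\psi_B(\zeta),\\[1mm]\text{Gauss-Seidel:}&p=p_H,\ \psi=\psi_H,&\sigma=1,&\Psi(\zeta)=\dfrac{\zeta^2}{2\zeta-1+t(\zeta+1)},\end{array}$$

where $t\to0$ is defined by $h=2\sigma(1-\tau^2)t$. We must show that $a\le4\sigma^2/\kappa$.

In both cases,

$$\Psi(e^u)=1+\sigma(u^2-2t)+o(t)\quad\text{for }u=O(\sqrt t).\tag{4.1}$$

Hence $\Psi(e^v)=1$ for some real $v\sim\sqrt{2t}$. The function $F(\zeta)=\zeta^{-n}p(\Psi(\zeta))$ is analytic in $1\le|\zeta|\le\infty$, and

$$\log|F(\infty)|\sim-\frac{nt}{2\sigma}.\tag{4.2}$$

*Step 1: boundary values.* Let $\zeta=e^{i\vartheta}$, and let $\zeta_\pm$ be the preimages of $\Psi(\zeta)$ under $\psi$. We claim that $|\zeta_\pm|\le1$. For Jacobi this holds because $\Psi(\zeta)\in[-1,1]$.

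For Gauss-Seidel, $\zeta_\pm$ are the roots of $\nu w^2-2w+1$, where $\nu=1/\Psi(\zeta)$. With $q=1-\cos\vartheta$ and $Y=2q+t(2-q)>0$, direct calculation gives

$$|\nu-1|^2=Y^2+t^2q(2-q),\qquad\tfrac12(|\nu|^2-1)=Y+t^2(2-q).$$

Thus $|\nu|>1$ and $2|\nu-1|\le|\nu|^2-1$. This is the Schur-Cohn condition for $|\zeta_\pm|\le1$.

Lemma 2.1 and (2.1) now give $|F|\le Cn^{3/2}K\le CK^2$ on the circle. To improve this in the mean, remove arcs of fixed small length $\vartheta_0$ about $\pm1$. On what remains, $\zeta_+-\zeta_-$ stays away from zero, so

$$|F|=O\big(1+|S(\zeta_+)|+|S(\zeta_-)|\big),\qquad S(w)=\sum_{i\ge3}s_iw^{n-i+1}.$$

There $\zeta_+\to\zeta$ in $C^1$ as $t\to0$. By the Hardy-Littlewood theorem [3, Chapter 1], the radial maximal function of $S$ has $L^2(m)$ norm at most $C\|s\|$. Hence $S(\zeta_+)$ has $L^2$ norm $O(K)$ on the remaining arcs. The same holds for $S(\zeta_-)$, since $\zeta_-=\bar\zeta_+$ for Jacobi, while for Gauss-Seidel $\zeta_-$ stays in a compact subset of the open disc.

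The removed arcs contribute at most $C\vartheta_0\log K$ to $\int\log_+|F|\,dm$. Jensen's inequality on the rest, followed by $\vartheta_0\to0$, gives

$$\int\log_+|F|\,dm\le(1+o(1))\log K.\tag{4.3}$$

*Step 2: comparison of kernels.* For $\zeta=e^{\xi+i\vartheta}$ with $\xi\ge0$ and $|\vartheta|\le\pi$, put

$$R(\zeta)=\frac{g(e^v,\zeta)}{\xi}=\frac1\xi\operatorname{artanh}\frac{\sinh\xi\sinh v}{\cosh\xi\cosh v-\cos\vartheta}.$$

At $\xi=0$ this extends continuously to the Poisson kernel in (2.2) with $w=e^v$. Let $Z$ consist of the unit circle and the zeros of $F$ outside it. This set is uniformly bounded, because $|\Psi|\le1-h$ at those zeros. We claim that

$$\sup_ZvR\le2/\tau^2+o(1).$$

Take any sequence of points of $Z$ and put $u=(\xi+i\vartheta)/v$. If $|u|\to\infty$, then $vR=O(|u|^{-2})\to0$. Otherwise pass to a subsequence on which $u$ converges. Its limit satisfies $\operatorname{Re}u^2\le\tau^2$. This is immediate on the circle, and at zeros it follows from (4.1) and $\operatorname{Re}\Psi\le1-h$. Then $vR$ tends to the expression in Lemma 4.1, which proves the claim.

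For Jacobi we also use the point $-e^v$, at which $\Psi=-1$. The same bound holds for $v(R(\zeta)+R(-\zeta))$, because at least one of its two terms is uniformly $o(1)$.

*Step 3: conclusion.* Let $\mathcal E=\{\pm e^v\}$ for Jacobi and $\mathcal E=\{e^v\}$ for Gauss-Seidel, so that $|\mathcal E|=1/\sigma$. By Step 2, there is $\alpha\sim\tau^2v/2$ such that $\alpha$ times the sum of the kernels for $\mathcal E$ is at most $1$ on $Z$. Subtracting the corresponding formulas (2.2) from the formula at infinity gives

$$\log|F(\infty)|-\alpha\sum_{w\in\mathcal E}\log|F(w)|\le\int\log_+|F|\,dm.$$

For $w\in\mathcal E$ we have $|F(w)|\le CK^2e^{-nv}$. Since $\alpha\to0$ and $\alpha v\sim\tau^2t$, (4.2) and (4.3) yield

$$(1+o(1))\log K\ge\frac{nt}\sigma\Big(\tau^2-\frac12\Big)=\frac{\kappa nh}{4\sigma^2}.$$

Hence $a\le4\sigma^2/\kappa$. □

A logarithmic limit on the gain is not special to (1.4). The next result concerns the Jacobi-type matrix $I-PA$, called $B'$ in [6], which equals $B_s$ whenever $PA$ has unit diagonal.

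**Theorem 4.3.** *Let $A$ be any symmetric nonsingular $M$-matrix with unit diagonal, let $s$ be any real column, and suppose that $\rho(I-PA)\le1-h$ with $0<h\le1$. If $A$ has $\mathcal N$ eigenvalues in $(0,h/2]$, then*

$$\mathcal N\sqrt h\le C\log(2+\|s\|).$$

*Proof.* Let $\mu_j\in(-1,1)$ be the eigenvalues of $I-A$, and let $x_j$ be those of $I-PA$. Since the difference of these matrices has rank at most one,

$$\phi(x):=\prod_j\frac{x-x_j}{x-\mu_j}=1+\sum_j\frac{c_j}{x-\mu_j},\qquad\sum_j|c_j|\le2\|s\|.$$

For positive $c_j$, Boole's identity [1] says that the real set on which the last sum of fractions exceeds $y$ in modulus has length $2\sum c_j/y$. Separating signs, the set $\{|\phi-1|>y\}$ has length at most $8\|s\|/y$. Its arcsine measure is therefore at most $C\sqrt{\|s\|/y}$, and

$$\frac1\pi\int_0^\pi\log_+|\phi(\cos t)|\,dt\le C\log(2+\|s\|).\tag{4.4}$$

Let $t_0=\arccos(1-h)$. Fix a smooth even $\varphi\ge0$, supported in $[-1,1]$ and equal to $1$ on $[-\frac34,\frac34]$. On $[-\pi,\pi]$, write

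$$\Phi(t)=c\,t_0\,\varphi(t/t_0)=\sum_{k\ge0}\Phi_k\cos kt.$$

Since $|\Phi_k|\le Cc\,t_0^2(1+kt_0)^{-3}$, a small absolute $c$ makes $\sum k|\Phi_k|\le1$. The weight $w(t)=1+\sum k\Phi_k\cos kt$ then lies in $[0,2]$. For $x=\psi_B(e^{\xi+i\vartheta})$ with $\xi\ge0$, the Fourier series of the logarithm gives

$$\frac1\pi\int_0^\pi\log|2(x-\cos t)|\,w(t)\,dt=\xi-\sum_{k\ge1}\Phi_ke^{-k\xi}\cos k\vartheta\ge\Phi_0-\Phi(\vartheta),$$

with equality when $\xi=0$. At $x=x_j$ we have $|\cos\vartheta|\le|x_j|\le1-h$, so $\Phi(\vartheta)=0$. Consequently,

$$\frac1\pi\int_0^\pi\log|\phi(\cos t)|\,w(t)\,dt\ge\sum_j\Phi(\arccos\mu_j)\ge c\,\mathcal Nt_0,$$

where we used $\arccos(1-h/2)\le\frac34t_0$. Now apply (4.4) and $t_0\ge\sqrt h$. □

For (1.4), $\mathcal N$ is of order $n\sqrt h$ when $n^2h\to\infty$. The Jacobi columns used in Theorem 4.2 therefore attain this bound up to a constant factor.

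## 5. Iteration Counts

The matrices above are far from normal, so their spectral radii do not determine the number of sweeps. For the linear Jacobi iteration, let $k(s)$ be the least $k$ with $\|B_s^k\|\le\frac12$, or $\infty$ if there is none. Without preconditioning, $k(0)$ is of order $n^2$.

**Theorem 5.1.** *For the matrix (1.4), let $K\ge C_0n^{3/2}$ and $\log K=o(n)$, and let $s$ range over admissible columns with $\|s\|\le K$. For large $n$,*

$$\frac{c\,n^{3/2}}{\sqrt{\log K}}\le\min_sk(s)\le\frac{C\,n^{3/2}}{\sqrt{\log K}}.\tag{5.1}$$

*Moreover, whenever $k=k(s)=o(n^2)$,*

$$\max_{j<k}\|B_s^j\|\ge n^{-3}K^{-1}e^{n^2/(9k)}.\tag{5.2}$$

*Proof.* *The upper bound.* Take $s=s^B$ as in Theorem 4.2, so that $h=1-r$ is of order $\log K/n$. With $R=(xI-B_0)^{-1}$ and $a=e_1-e_2/2$, the Sherman-Morrison formula gives

$$p(x)(xI-B_s)^{-1}=pR-U_nRsa^\top R.$$

The left side is a matrix polynomial of degree less than $n$. On the ellipse $x=\psi_B(\zeta)$, $|\zeta|=1+1/n$, we have $\|R\|\le Cn^2$. Hence this matrix polynomial and $p$ are both bounded by $K^C$ there, and so also on $[-r,r]$.

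Define $W$ by $x=r\psi_B(W)$ and $|W|>1$. The maximum principle bounds both polynomials by $K^C|W|^n$. Thus

$$\|(xI-B_s)^{-1}\|\le e^u,\qquad u=\log\big(K^C|W|^n/|p|\big).$$

The function $u$ is nonnegative and harmonic off $[-r,r]$, with $u(\infty)=O(\log K)$. On $|x|=1-h/2$ we have $|W|-1\ge c\sqrt h$, so Harnack's inequality gives $u\le Ch^{-1/2}\log K$. By Cauchy's formula,

$$\|B_s^k\|\le\exp\big(Ch^{-1/2}\log K-kh/2\big),$$

which proves the upper bound.

*The lower bound.* We may assume that $\rho(B_s)<1$. Put $\hat K=\max_{[-1,1]}|p_B|$, so that $1\le\hat K\le CK^2$. For $x=\psi_B(w)$ with $w=e^{\xi+i\vartheta}$ and $\xi>0$, let

$$u(w)=\log\big(\hat K|w|^n/|p_B(x)|\big).$$

Then $u(\infty)=O(\log K)$. Let $|x|=1+t$ with $t>0$ small, so that $\sqrt t\le\xi\le C$. We claim that

$$u(w)\le Ct^{-1/2}u(\infty).\tag{5.3}$$

Formula (2.2) represents $u$ as the Poisson integral of a nonnegative function plus the terms $g(w,w_j)$, where $|\psi_B(w_j)|<1$. The Poisson kernel is at most $C/\xi$. It therefore suffices to show that $g(w,w_j)\le C\xi_j/\sqrt t$, where $\xi_j=\log|w_j|$.

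Put $\Delta=|w-w_j|$. If $\xi_j\le\xi/2$, then

$$g(w,w_j)\le\frac{(|w|^2-1)(|w_j|^2-1)}{2\Delta^2}\le\frac{C\xi_j}\xi.$$

Suppose instead that $\xi_j>\xi/2$. From $|x|>1$ we get $|\sin\vartheta|\le\sinh\xi$, and hence $|w^2-1|\le C\xi$. It follows that

$$t\le|x-\psi_B(w_j)|\le\Delta|ww_j-1|\le C\Delta(\xi+\Delta),$$

so $\Delta\ge ct/\xi$. Also $|w\bar w_j-1|\le C(\xi+\Delta)$. Thus $g(w,w_j)\le\log(C\xi^2/t)\le C\xi_j/\sqrt t$, proving (5.3).

For $l>n/2$, the row operations of Lemma 2.1 and Cramer's rule show that the $(1,l)$ entry of $(xI-B_s)^{-1}$ is $2U_{n-l}/p_B$. By the first two equations, the entries $(2,l)$ and $(3,l)$ are bounded multiples of it. All three are therefore at most $Cne^{u-n\xi/2}$ in modulus.

Take $t=C_2\log K/n$, with $C_2$ so large that (5.3) gives $u\le n\sqrt t/4$. Cauchy's formula yields

$$|(B_s^j)_{il}|\le Cne^{-n\sqrt t/8}\qquad\big(i\le3,\ \ l>n/2,\ \ j\le n/(8\sqrt t)\big).$$

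By sampling a smooth bump, choose a unit vector $y$ supported on $l>n/2$ with $\|Ay\|=O(n^{-2})$. Since $B_0=I-A$ is a contraction, $\|B_0^ky\|\to1$ whenever $k=o(n^2)$. The matrix $B_s-B_0$ has norm $O(K)$ and vanishes outside its first three columns. Hence, for $k\le n/(8\sqrt t)$,

$$\|B_s^ky-B_0^ky\|=\Big\|\sum_{j<k}B_0^{k-1-j}(B_s-B_0)B_s^jy\Big\|\le n^CKe^{-n\sqrt t/8}\to0.$$

Thus $k(s)>n/(8\sqrt t)$, which proves the lower bound.

*Transient growth.* With the same $y$, use instead

$$B_s^ky-B_0^ky=\sum_{j<k}B_s^{k-1-j}(B_s-B_0)B_0^jy.$$

For $k=k(s)=o(n^2)$, the left side eventually has norm at least $\frac13$. The entries of $B_0^j$ are transition probabilities of a killed simple random walk. For $i\le3$, $l>n/2$ and $j<k$, Hoeffding's inequality gives

$$(B_0^j)_{il}\le e^{-(n/2-3)^2/(2k)}\le e^{-n^2/(9k)}.$$

Hence $\frac13\le Ck\sqrt n\,Ke^{-n^2/(9k)}\max_{j<k}\|B_s^j\|$, and (5.2) follows. □

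Inequality (5.2) is a discrete counterpart of the known exponential cost of fast control of the heat equation [4]. It shows that any column attaining the order in (5.1) amplifies some errors by $\exp(c\sqrt{n\log K})$ before they decay.

## 6. Conclusion

For the tridiagonal model problem, the shifts in the generalised Hadjidimos preconditioner have no asymptotic effect on the best spectral radius until their norm is of order $n^{3/2}$. From $C_0n^{3/2}$ through all subexponential norms $K$, the best Jacobi and Gauss-Seidel radii are given by Theorem 4.2, and are attained asymptotically by the Legendre columns of Algorithm 2.1.

These radii are smaller than that of optimal SOR, but this does not make the method a practical replacement for SOR. For Jacobi, Theorem 5.1 shows that the saving in sweeps is much smaller than the radius suggests and comes with severe error amplification. Outside the range (1.3), spectral radii alone are therefore an unreliable guide to efficiency.

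For the projected iteration, our conclusions are local and require a positive solution. We have not treated the other AOR parameters, or the transition in which $K/n^{3/2}$ tends to a positive constant below $C_0$.
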